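\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\val}{\operatorname{val}}

\title{A polynomially solvable full-rank case of unconstrained
$(-1,1)$-quadratic fractional optimization:\\
fixed rank plus logarithmic treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $(x^TAx+a^Tx+\alpha)/(x^TBx+b^Tx+\beta)$ over
$x\in\{-1,1\}^n$. Yang and Xia solve it in $O(n^{r+1}\log^2n)$ operations when
$a=b=0$, the ranks of $A$ and $B$ add up to a fixed $r$, and their diagonals
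satisfy a sign condition. We show that it stays polynomial when arbitrary
matrices supported on a graph of treedepth $t=O(\log n)$ are added to $A$ and
$B$, if the sign condition is imposed on the diagonal blocks given by the
components of the graph. With $k$ exceptional variables, an exact solution takes
$2^{k+O(t)}n^{r+\varepsilon}$ expected operations, or
$2^{k+O(t)}n^{r+1+\varepsilon}$ deterministically. This covers banded matrices
and all graphs of bounded treewidth. For the class of Yang and Xia we obtain the
deterministic bound $O(2^kn^{r-1})$ when $r\ge3$. Finally, under the
Satisfiability Hypothesis, treedepth $O(\log n)$ cannot be replaced by treewidth
$O(\log n)$, even for $r=1$.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{eqnarray*}
{\rm (P)}~~&\min& \frac{x^TAx+a^Tx+\alpha}{x^TBx+b^Tx+\beta}\\
&{\rm s.t.}& x\in\{-1,1\}^n,
\end{eqnarray*}
with symmetric $A,B\in\R^{n\times n}$. As in \cite{YX}, the denominator is
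positive on $\{-1,1\}^n$ and the optimal value $\delta^*$ is nonnegative. Both
are standing assumptions. The second is a real restriction for the classes below,
since minimizing $-1/((v^Tx)^2+1)$ decides the partition problem. Our upper
bounds count arithmetic operations and comparisons.

Yang and Xia \cite{YX} take $a=b=0$ and matrices of fixed ranks $r_a,r_b$, given
in spectral form. Write $r=r_a+r_b$. Using an accelerated Newton--Dinkelbach
method, they solve (P) in $O(n^{r+1}\log^2n)$ operations if $A_{ii}\le0\le B_{ii}$
for all $i$. They state the bound $O(n^{r+2}\log^2n)$ if this fails for
$O(\log n)$ indices.

Fixed rank excludes even the simplest local interaction. For example, to segment
a signal one may divide a penalty $\sum_i\lambda_i(x_i-x_{i+1})^2+\alpha$ by a
contrast $\|Vx\|^2+\beta$ between the features of the two classes. The contrast
has low rank. But if all $\lambda_i\neq0$, the penalty matrix has rank at least
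$n-1$, however its diagonal is changed. Our aim is to handle low-rank and local
terms together.

\subsection{Known polynomial cases of $(-1,1)$-quadratic programming}
With a constant denominator and no linear term, (P) becomes
\[
{\rm (QP)}\qquad \min\{x^TQx: x\in\{-1,1\}^n\}.
\]
Two kinds of structure make this NP-hard problem easy. The first is fixed rank.
Allemand et al.\ \cite{AFLS} treat $Q\preceq0$ by means of the next proposition,
and Ben-Ameur and Neto \cite{BN} require only a nonpositive diagonal. See
\cite{OR,SM} for the general method. The problem is W[1]-hard with respect to the
rank \cite{Das,DJ}.

\begin{proposition}[\cite{AFLS,EOS}]\label{zon}
For fixed $r$ and $v_1,\dots,v_n\in\R^r$, the vertices of the zonotope
$\sum_i[-v_i,v_i]$ can be listed in $O(n^{r-1})$ operations if $r\ge3$, and in
$O(n\log n)$ if $r\le2$. A sign vector producing any chosen vertex can be
recovered within the same bound.
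\end{proposition}

The second is sparsity.

\begin{proposition}[\cite{CHJ}]\label{tw}
If the graph of the nonzero off-diagonal entries of $Q$ is given with a tree
decomposition of width $w$, then {\rm (QP)} can be solved in $2^{O(w)}n^{O(1)}$
operations.
\end{proposition}

Neither approach applies to the sum of a low-rank and a sparse matrix, which is
in general dense and of full rank. Linearizing a concave term of rank $r$ leaves
a sparse problem with $r$ parameters, and the difficulty is to control how many
optimal solutions appear as they vary. The closest result we know is by
Fern\'andez-Baca and Slutzki \cite{FS94}. They give a polynomial bound for
\emph{one} parameter and bounded treewidth, which handles a concave term of rank
one. Hrube\v s and Yehudayoff \cite{HY} study the corresponding question for
shadows of polytopes described by formulas. For an arbitrary fixed number of
parameters, the bounds known to us come from parametric shortest paths and are
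quasi-polynomial \cite{BFP}.

We give a polynomial algorithm for every fixed $r$. It uses the cutting lemma in
the following form.

\begin{proposition}[\cite{Chaz,Mat}]\label{cut}
For every $p\ge1$ there is a constant $\kappa_p$ with the following property. Fix
$\rho\ge2$. Given $M$ hyperplanes in $\R^p$ with positive weights of total $W$,
one can cover $\R^p$ by at most $\kappa_p\rho^p$ closed, full-dimensional,
possibly unbounded simplices, such that the hyperplanes meeting the interior of
any one simplex have total weight at most $W/\rho$. The construction is
deterministic and takes $O(M)$ operations.
\end{proposition}

Section 2 defines the new class, develops the algorithm, and proves the main
results, Theorems \ref{main} and \ref{old}. It ends by showing that two natural
relaxations of the hypotheses lead to hard problems. Section 3 concludes.

\section{A polynomially solvable full-rank case of (P)}
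Suppose that the matrices are given as sums of symmetric matrices
\[
A=L_A+S_A,\qquad B=L_B+S_B,\qquad L_A=V^TA_0V,\qquad L_B=V^TB_0V,
\]
where $V=(v_1,\dots,v_n)\in\R^{r\times n}$ and $r\ge1$ is fixed. If $L_A$ and
$L_B$ come in spectral form, the rows of $V$ can be taken to be their $r_a+r_b$
eigenvectors. The matrices $S_A,S_B$ are given by their nonzero entries. Let $G$
be the graph on $\{1,\dots,n\}$ in which $i\ne j$ are adjacent when $(S_A)_{ij}$
or $(S_B)_{ij}$ is nonzero.

An \emph{elimination tree} of a connected graph is a rooted tree on the same
vertices such that every edge of the graph joins a vertex to one of its
ancestors. A graph has \emph{treedepth} at most $t$ if each component has an
elimination tree with at most $t$ levels. We assume that a set $K$ of $k$
exceptional indices is given such that, for every component $C$ of $G-K$,
\begin{itemize}
\item[(H1)] an elimination tree of $C$ with at most $t$ levels is given;
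\item[(H2)] the principal submatrices on $C$ satisfy $L_A[C]\preceq0$ and
$L_B[C]\succeq0$.
\end{itemize}
The signs and magnitudes of the entries of $S_A,S_B,a,b$ are arbitrary. Condition
(H2) always holds when $L_A\preceq0\preceq L_B$. When $S_A=S_B=0$, the components
are single vertices, $t=1$, and (H2) is the diagonal condition of \cite{YX}.

\subsection{Reformulation by choice expressions}
Fix the signs $x_K$ of the exceptional variables, and map $x$ to
\[
z(x)=\bigl(Vx,\;x^TS_Ax+a^Tx+\alpha,\;x^TS_Bx+b^Tx+\beta\bigr)\in\R^{r+2}.
\]
For $z=(y,z_A,z_B)$ put $N(z)=y^TA_0y+z_A$ and $D(z)=y^TB_0y+z_B$. The objective
of (P) is $N(z(x))/D(z(x))$. We describe the set of all $z(x)$ by a formula.

\begin{definition}
A \emph{choice expression} $E$ and its point set $Z(E)$ are defined recursively by
\[
E=c+\sum_{j=1}^J\bigl(E_j^-\vee E_j^+\bigr),\qquad
Z(E)=c+\sum_{j=1}^J\bigl(Z(E_j^-)\cup Z(E_j^+)\bigr),
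\]
where $c\in\R^{r+2}$, $J\ge0$, the $E_j^\pm$ are choice expressions, and sets are
added in the Minkowski sense. Each occurrence of $\vee$ is a \emph{gate}. Its
\emph{depth} is the number of other gates enclosing it. A gate is \emph{ready} if
both operands are constant vectors. To \emph{resolve} a ready gate is to delete it
and add one of its operands to the constant of the sum in which it occurred.
\end{definition}

Substitute $x_K$ and $x_i^2=1$ into $z(x)$, and let $a_i',b_i'$ be the resulting
linear coefficients in its last two coordinates. By (H1),
\[
z(x)=c_0+\sum_{i\notin K}x_i\gamma_i,\qquad
\gamma_i=\Bigl(v_i,\;a_i'+2\sum_j(S_A)_{ij}x_j,\;b_i'+2\sum_j(S_B)_{ij}x_j\Bigr),
\]
where $c_0$ is constant and $j$ runs over the proper ancestors of $i$. Thus
$\gamma_i=\gamma_i(\sigma)$ depends only on the signs $\sigma$ of those ancestors.
Define
\begin{align*}
g(i,\sigma)&=\Bigl(-\gamma_i(\sigma)+\sum_{j\text{ child of }i}g(j,(\sigma,-1))\Bigr)
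\vee\Bigl(\gamma_i(\sigma)+\sum_{j\text{ child of }i}g(j,(\sigma,1))\Bigr),\\
E_0&=c_0+\sum_{i\text{ a root}}g(i,\emptyset).
\end{align*}
The subtrees of distinct children have disjoint variables. Induction from the
leaves therefore shows that $Z(E_0)$ is the set of all $z(x)$ with the given
$x_K$. A vertex with $j$ proper ancestors produces $2^j$ gates, all of depth $j$.

Call $E$ \emph{admissible} if it arises from $E_0$ by resolving ready gates one
after another. Resolving a gate restricts the choices within one component only.
So for admissible $E$,
\begin{equation}\label{prod}
Z(E)=c_0+\sum_CZ_C,
\end{equation}
where $Z_C$ is a nonempty set of values of $\sum_{i\in C}x_i\gamma_i$. Define
\[
\val(E)=\min_{z\in Z(E)}\frac{N(z)}{D(z)},\qquad
f_E(\delta)=\min_{z\in Z(E)}\{N(z)-\delta D(z)\}.
\]
This is Dinkelbach's parametric function \cite{Din}. We have
$\val(E)\ge\delta^*\ge0$. Since $D>0$ on $Z(E)$, we also have $f_E(\val(E))=0$,
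and $f_E(\delta)<0$ exactly when $\val(E)<\delta$.

\subsection{Linearizing the parametric function}
Consider the affine subspaces
\[
U_\delta=\{(\mu,1,-\delta):\mu\in\R^r\},\qquad U_*=\bigcup_{\delta\in\R}U_\delta,
\]
of dimensions $r$ and $r+1$. The function $N-\delta D$ need not be concave.
Nevertheless, (H2) allows us to replace it by a linear function. The proof is a
block version of the single-flip argument behind the diagonal condition of
\cite{BN}, with a rule for ties.

\begin{lemma}\label{lin}
Let $E$ be admissible and $\delta\ge0$. There is $u\in U_\delta$ such that every
minimizer of $u^Tz$ over $Z(E)$ satisfies $N(z)-\delta D(z)=f_E(\delta)$.
\end{lemma}
\begin{proof}
Put $Q_0=A_0-\delta B_0$ and $F(z)=N(z)-\delta D(z)=y^TQ_0y+z_A-\delta z_B$.
Among the minimizers of $F$ over $Z(E)$, choose $z^*=(y^*,z_A^*,z_B^*)$ with
$\|y^*\|$ largest. Write $z^*=c_0+\sum_Cz_C^*$ according to \eqref{prod}, and set
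\[
u=(2Q_0y^*-\tau y^*,\,1,\,-\delta)
\]
for a small $\tau>0$.

Take a component $C$ and $z_C\in Z_C$. Write $\eta=z_C-z_C^*=(\Delta,\eta_A,\eta_B)$
and $s=\eta_A-\delta\eta_B$. Here $\Delta=Vh$ for a vector $h$ supported on $C$,
so (H2) gives $\Delta^TQ_0\Delta=h^T(L_A-\delta L_B)h\le0$. Since
$z^*+\eta\in Z(E)$,
\[
0\le F(z^*+\eta)-F(z^*)=\lambda+\Delta^TQ_0\Delta\le\lambda,
\qquad\text{where }\lambda=2\Delta^TQ_0y^*+s.
\]
Also $u^T\eta=\lambda-\tau\Delta^Ty^*$. There are three cases.
\begin{itemize}
\item If $\lambda>0$, then $u^T\eta>0$ for all small $\tau$.
\item If $\lambda=0$ and $\Delta\ne0$, then $z^*+\eta$ also minimizes $F$. Hence
$\|y^*+\Delta\|\le\|y^*\|$, so $\Delta^Ty^*<0$ and again $u^T\eta>0$.
\item If $\lambda=0$ and $\Delta=0$, then $s=0$ and $u^T\eta=0$.
\end{itemize}
There are finitely many $\eta$, so one $\tau$ serves for all of them.

Every $z\in Z(E)$ equals $z^*$ plus one such $\eta$ for each component. If $z$
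minimizes $u^Tz$, all these $\eta$ fall under the third case. Then $z$ and $z^*$
have the same values of $y$ and of $z_A-\delta z_B$, and so $F(z)=F(z^*)$.
\end{proof}

\subsection{A splitting method and its computational complexity}
The vector $u$ in Lemma \ref{lin} is unknown, so we need a minimizer for every
$u$ in an affine subspace. One could cut the subspace by the hyperplanes of all
ready gates, resolve these gates in each cell, and repeat. That pays a polynomial
factor at each of the $t$ levels, which gives only a quasi-polynomial bound. We
use instead a constant number of cells at each step, and weight the gates so that
the ready ones carry almost all the weight. This follows the spirit of
prune-and-search \cite{Meg,FS97}, except that every cell is explored.

Fix $\varepsilon>0$ and an integer $\rho\ge6$ so large that
\begin{equation}\label{rho}
\kappa_p\rho^p\le\tfrac12(\rho/3)^{p+\varepsilon}\quad(p=r,\,r+1),\qquad
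1+\ln(\kappa_{r+1}\rho^{r+1})\le\rho/6.
\end{equation}
Give a gate of depth $j$ the weight $\rho^j$, and let $\omega(E)$ be the total
weight of the gates of $E$. Resolving a ready gate does not change the depth of
any other gate. The number of gates is at most $\omega(E)$, and
\begin{equation}\label{w0}
\omega(E_0)\le n(2\rho)^t.
\end{equation}
Write $h_E(u)=\min_{z\in Z(E)}u^Tz$. Below, $U$ is $U_\delta$ or $U_*$, and
$p=\dim U$.

\begin{lemma}\label{split}
Let $E$ have at least one gate. In $O(\omega(E))$ operations one can construct
expressions $E_1,\dots,E_R$ with $R\le\kappa_p\rho^p$, each obtained from $E$ by
resolving ready gates, such that
\[
\omega(E_j)\le\frac3\rho\,\omega(E)\ \text{ for all }j,\qquad
\min_jh_{E_j}(u)=h_E(u)\ \text{ for all }u\in U.
\]
\end{lemma}
\begin{proof}
Let $W\le\omega(E)$ be the total weight of the ready gates. Every other gate
encloses a ready gate. The gates enclosing a ready gate of depth $j$ have total
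weight $1+\rho+\dots+\rho^{j-1}\le\rho^j/(\rho-1)$. Hence the gates that are not
ready weigh at most $W/(\rho-1)\le2W/\rho$ in total.

To a ready gate $c^-\vee c^+$ associate the affine function
$\ell(u)=u^T(c^+-c^-)$ on $U$. If $\ell$ is not constant, give the hyperplane
$\{\ell=0\}$ the weight of the gate. Apply Proposition \ref{cut} to these
hyperplanes.

For the $j$th simplex, form $E_j$ from a copy of $E$ by examining each ready gate
of $E$. Resolve it to $c^-$ if $\ell\ge0$ throughout the simplex. Otherwise
resolve it to $c^+$ if $\ell\le0$ throughout the simplex. A gate is left
unresolved only if its hyperplane meets the interior of the simplex. Thus
$\omega(E_j)\le W/\rho+2W/\rho$.

The value $h_E(u)$ is obtained by replacing each constant $c$ by $u^Tc$ and each
$\vee$ by a minimum. On the $j$th simplex, every resolved gate keeps an operand
attaining this minimum, so $h_{E_j}=h_E$ there. Everywhere $h_{E_j}\ge h_E$,
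because $Z(E_j)\subseteq Z(E)$. The simplices cover $U$, which proves the
identity. Their number is constant, and each is handled in time linear in the
number of gates.
\end{proof}

\begin{lemma}\label{list}
In $O(1+\omega(E)^{p+\varepsilon})$ operations one can list a subset of $Z(E)$
that contains, for every $u\in U$, a minimizer of $u^Tz$ over $Z(E)$. In
particular, for admissible $E$ and $\delta\ge0$, the value $f_E(\delta)$ can be
computed in $O(1+\omega(E)^{r+\varepsilon})$ operations.
\end{lemma}
\begin{proof}
Apply Lemma \ref{split} recursively, and output each expression that has no gate.
Such an expression is a single point of $Z(E)$. The recursion stops because an
expression with a gate has weight at least $1$. For a given $u$, following at
each step a child with the same value of $h(u)$ leads to a minimizer.

Level $j$ of the recursion has at most $(\kappa_p\rho^p)^j$ expressions, each of
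weight at most $W_j=(3/\rho)^j\omega(E)$. If one of them has a gate, then
$W_j\ge1$, and splitting it costs $O(W_j)=O(W_j^{p+\varepsilon})$. Expressions
without gates are charged to their parents. By \eqref{rho}, level $j$ costs
$O(2^{-j}\omega(E)^{p+\varepsilon})$. Summing over $j$ proves the first claim.

For the second claim take $U=U_\delta$. By Lemma \ref{lin}, $f_E(\delta)$ is the
least value of $N-\delta D$ on the list.
\end{proof}

To find the root of $f_E$ at the cost of one evaluation, up to a constant factor,
we apply Chan's randomized technique \cite{Chan} to the same splitting.

\begin{algorithm}[ht]
\caption{$\textsc{Solve}(E)$}\label{alg}
\textbf{Input:} An admissible expression $E$.\\
\textbf{Output:} A point $z\in Z(E)$ with $N(z)/D(z)=\val(E)$.
\begin{algorithmic}[1]
\If{$E$ has no gate} \Return its only point \EndIf
\State Split $E$ by Lemma \ref{split} with $U=U_*$
\State Number the resulting expressions $E_1,\dots,E_R$ in uniformly random order
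\State $z\gets\textsc{Solve}(E_1)$
\For{$j=2,\dots,R$}
\State $\delta\gets N(z)/D(z)$; compute $f_{E_j}(\delta)$ by Lemma \ref{list}
\If{$f_{E_j}(\delta)<0$} $z\gets\textsc{Solve}(E_j)$ \EndIf
\EndFor
\State \Return $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{rand}
Algorithm \ref{alg} always returns a correct answer, and its expected cost is
$O(1+\omega(E)^{r+\varepsilon})$.
\end{lemma}
\begin{proof}
Let $u\in U_*$ be given by Lemma \ref{lin} for $\delta=\val(E)$. By Lemma
\ref{split}, some $Z(E_j)$ contains a minimizer of $u^Tz$ over $Z(E)$. At this
point $N-\delta D=f_E(\delta)=0$. Therefore $\val(E)=\min_j\val(E_j)$.

Each $\delta$ in the loop is the objective value of a feasible point, so it is
nonnegative and Lemma \ref{list} applies. By induction, $E_j$ is solved
recursively exactly when $\val(E_j)$ is smaller than all earlier values, and the
returned point is optimal.

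For position $j$, that event has probability at most $1/j$. So a call makes at
most $1+\ln R\le\rho/6$ recursive calls in expectation. Level $j$ of the recursion
thus has at most $(\rho/6)^j$ calls in expectation, each of weight at most
$W_j=(3/\rho)^j\omega(E)$. Apart from recursion, a call with a gate costs
$O(W_j^{r+\varepsilon})$ by Lemmas \ref{split} and \ref{list}. Calls without gates
are charged to their parents. Since $r\ge1$,
\[
\sum_{j\ge0}(\rho/6)^jW_j^{r+\varepsilon}\le
\sum_{j\ge0}2^{-j}\omega(E)^{r+\varepsilon}=2\,\omega(E)^{r+\varepsilon}.\qedhere
\]
\end{proof}

\subsection{Polynomial bounds for (P)}

\begin{theorem}\label{main}
Fix $r\ge1$ and $\varepsilon>0$. There is a constant $c=c(r,\varepsilon)$ such
that, under {\rm (H1)} and {\rm (H2)}, problem {\rm (P)} can be solved exactly
\begin{itemize}
\item[(i)] in $O(2^{k+ct}\,n^{r+\varepsilon})$ expected operations, and
\item[(ii)] deterministically in $O(2^{k+ct}\,n^{r+1+\varepsilon})$ operations.
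\end{itemize}
In particular, {\rm (P)} is polynomially solvable when $k+t=O(\log n)$.
\end{theorem}
\begin{proof}
Run through the $2^k$ choices of $x_K$, changing one sign at a time. Each change
updates $c_0,a',b'$ in $O(n)$ operations, and $E_0$ is then built in $O(t2^tn)$
operations.

For (i), apply Algorithm \ref{alg} to each $E_0$. For (ii), apply Lemma
\ref{list} to each $E_0$ with $U=U_*$. By Lemma \ref{lin} with $\delta=\val(E_0)$,
that list contains a point of ratio $\val(E_0)$. In both cases keep the best point
found. By \eqref{w0}, the bounds hold with $c=(r+1+\varepsilon)\log_2(2\rho)$.

To recover $x$, store with every expression its parent and the resolutions that
produced it. Along the path to the best point, every gate of $E_0$ has been
resolved. Starting from the roots, let $x_i$ be the sign of the operand kept at
$g(i,\sigma)$, where $\sigma$ consists of the signs already given to the proper
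ancestors of $i$. Then $z(x)$ is the best point.
\end{proof}

\begin{corollary}\label{cor}
For fixed $r$, if {\rm (H2)} holds and $G-K$ has treewidth $w$, then {\rm (P)} can
be solved deterministically in $2^kn^{O(w+1)}$ operations. No elimination trees
need be supplied.
\end{corollary}
\begin{proof}
A tree decomposition of width at most $2w+1$ can be found in $2^{O(w)}n$
operations \cite{Kor}. Every connected induced subgraph has a bag whose removal
leaves components of at most half its size. Arrange its vertices in that bag on a
path, and attach below the path the trees built recursively for those components.
This gives (H1) with $t\le(2w+2)(1+\log_2n)$. Now apply Theorem \ref{main}(ii).
\end{proof}

So the sparse parts may, for example, be tridiagonal or of any fixed bandwidth.
By Theorem \ref{main} they may also be block diagonal with common blocks of order
$O(\log n)$. When they vanish, Lemma \ref{lin} gives a sharper bound.

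\begin{theorem}\label{old}
Let $a=b=0$, and let $A,B$ be given in spectral form with ranks at most the fixed
integers $r_a,r_b$. Let $k$ be the number of indices with $A_{ii}>0$ or
$B_{ii}<0$. Then {\rm (P)} can be solved deterministically in
$O(2^kn^{r_a+r_b-1})$ operations if $r_a+r_b\ge3$, and in $O(2^kn\log n)$
otherwise.
\end{theorem}
\begin{proof}
Let $K$ be the set of those indices and take $S_A=S_B=0$. Then (H1) and (H2)
hold, and the last two coordinates of $z(x)$ are constant. Fix $x_K$ as in an
optimal solution. Lemma \ref{lin} with $\delta=\delta^*$ gives $\mu\in\R^r$ such
that every choice of the other signs minimizing $\mu^T\sum_{i\notin K}x_iv_i$ is
optimal. This minimum is attained at a vertex of $\sum_{i\notin K}[-v_i,v_i]$.

List the vertices by Proposition \ref{zon}, and list the $2^k$ sums
$\sum_{i\in K}x_iv_i$. Each pair determines $Vx$ for a feasible $x$, so its
objective value takes $O(1)$ operations. The best pair is optimal.
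\end{proof}

\begin{remark}
For $r=r_a+r_b\ge3$, Theorem \ref{old} gives $O(n^{r-1})$ when $k=0$, and $O(n^r)$
when $k\le\log_2n+O(1)$. Each saves a factor $n^2\log^2n$ over the corresponding
bound of \cite{YX}. Here we read ``$O(\log n)$ entries'' in \cite{YX} as
$k\le\log_2n+O(1)$. An exponent independent of the hidden constant would, after
padding with zero rows, solve the partition problem on $k$ numbers in
$O(2^{\varepsilon k})$ operations for every $\varepsilon>0$. We make no such
claim.
\end{remark}

\subsection{Limits of the polynomially solvable case}
First, the block condition (H2) cannot be weakened to a condition on the diagonal
entries.

\begin{proposition}
Problem {\rm (P)} is NP-hard when the denominator is $1$, $L_A$ has rank two and
zero diagonal, and $G$ is a perfect matching.
\end{proposition}
\begin{proof}
Given a vector $v$ of $q$ positive integers, minimize
\[
(v^Tx)(v^Tx')+\|v\|_1^2\sum_{i=1}^q(1-x_ix_i')
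\]
over $x,x'\in\{-1,1\}^q$. The first term has rank two and zero diagonal. The value
is at least $\|v\|_1^2$ if $x\ne x'$, and it equals $(v^Tx)^2$ if $x=x'$. Hence
$\delta^*\ge0$, with equality exactly when $v$ has an equal-sum partition.
\end{proof}

Second, Proposition \ref{tw} is polynomial for treewidth $O(\log n)$, where
Corollary \ref{cor} gives only $2^{O(\log^2n)}$. We show that a single concave
square already causes this loss. It can force many distant copies of a variable
to agree, and so make a sparse graph imitate a complete one. The recursive
duplication below is inspired by the lower bounds for parametric shortest paths
of Carstensen \cite{Car} and of Mulmuley and Shah \cite{MS}.

\begin{lemma}\label{red}
Let $m\ge2$ and $w\ge1$. An instance of {\rm (QP)} with integer data and $mw$
variables reduces to an instance of {\rm (P)} with $n=m(m-1)w(2^m-1)$ variables,
in which the denominator is $1$, $a=0$, $L_A\preceq0$ has rank one, and $G$ has
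treewidth less than $2w$. The reduction takes time polynomial in $n$ and the input
length.
\end{lemma}
\begin{proof}
\emph{One tree.} Put $\theta=2^{w+4}$, and take a complete binary tree with levels
$0,\dots,m-1$. A node $\nu$ on level $i$ owns $w$ sign variables
$x_{\nu,0},\dots,x_{\nu,w-1}$. They are determined by its \emph{digit}
$d_\nu=\sum_l2^lx_{\nu,l}$, which satisfies $|d_\nu|<2^w$. Put
$e_\nu=\theta^id_\nu$, and denote the children of $\nu$ by $\nu'$ and $\nu''$.
Define linear forms from the root down by
\[
s_{\rm root}=0,\qquad s_{\nu'}=2s_\nu,\qquad s_{\nu''}=2e_\nu.
\]
Each $s_\nu$ is zero or a multiple of the digit of a single proper ancestor. By
induction $|s_\nu|\le2^w\theta^i$ on level $i$, so
\begin{equation}\label{small}
|s_\nu-e_\nu|\le\theta^{i+1}/8.
\end{equation}
At a leaf put $Y_\nu=e_\nu$ and $H_\nu=(s_\nu+e_\nu)^2$. At an inner node put
\[
Y_\nu=e_\nu+\frac{Y_{\nu'}+Y_{\nu''}}2,\qquad
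H_\nu=\frac{H_{\nu'}+H_{\nu''}}2-(s_\nu-e_\nu)^2,\qquad
\Delta_\nu=\frac{Y_{\nu'}-Y_{\nu''}}2.
\]
Let $R_\nu=H_\nu-(s_\nu+Y_\nu)^2$, which vanishes at the leaves. The numbers
$s_{\nu'}+Y_{\nu'}$ and $s_{\nu''}+Y_{\nu''}$ have mean $s_\nu+Y_\nu$ and
half-difference $s_\nu-e_\nu+\Delta_\nu$. The mean of their squares is the sum of
the squares of these two quantities. Hence
\begin{equation}\label{rec}
R_\nu=\frac{R_{\nu'}+R_{\nu''}}2+\Delta_\nu^2+2\Delta_\nu(s_\nu-e_\nu).
\end{equation}

Since $\theta$ is even, induction from the leaves shows that $Y_\nu$ is an integer
multiple of $\theta^i$ on level $i$. So $\Delta_\nu=0$ or
$|\Delta_\nu|\ge\theta^{i+1}/2$. In either case, by \eqref{small}, the last two
terms of \eqref{rec} add up to at least $\Delta_\nu^2/2$. It follows that
$R_{\rm root}=0$ if all $\Delta_\nu$ vanish. If some $\Delta_\nu\neq0$ on level
$i$, then $R_{\rm root}\ge2^{-i}\theta^{2i+2}/8\ge1$.

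If all $\Delta_\nu$ vanish, then $Y_{\rm root}$ is the sum of the $e_\nu$ along any
path from the root to a leaf. Two digits differ by less than $\theta$, so this sum
determines the digits on the path. Thus the digits are constant on each level and
are determined by $Y_{\rm root}$. Conversely, if the digits are constant on each
level, all $\Delta_\nu$ vanish.

\emph{Several trees.} Take $M=m(m-1)$ disjoint trees $T_{ij}$, one for each
ordered pair of distinct levels. Write $H_T,Y_T,R_T$ for the values at the root of
$T$, so that $H_T=R_T+Y_T^2$. Define
\[
\Phi=M\sum_TH_T-\Bigl(\sum_TY_T\Bigr)^2
=M\sum_TR_T+\sum_{\{T,T'\}}(Y_T-Y_{T'})^2,
\]
where the last sum runs over unordered pairs of trees. Call an assignment
\emph{consistent} if, for each $i$, all nodes on level $i$ of all trees have the
same digit. By the above, $\Phi=0$ for consistent assignments and $\Phi\ge1$ for
all others.

\emph{The objective.} Split the variables of (QP) into blocks
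$\xi_0,\dots,\xi_{m-1}$ of size $w$, and write its objective as
$\sum_i\xi_i^TQ_{ii}\xi_i+2\sum_{i<j}\xi_i^TQ_{ij}\xi_j$. In the term for $i<j$,
replace $\xi_i$ by the variables of one node on level $i$ of $T_{ij}$, and $\xi_j$
by those of one node on level $j$ of $T_{ji}$. In the $i$th diagonal term, use any
one node on level $i$. Call the result $\Psi$. Then $|\Psi|\le\Gamma$, where
$\Gamma$ is the sum of the absolute values of the entries of $Q$. Take the
numerator
\[
(2\Gamma+1)\Phi+\Psi+\Gamma.
\]
It lies in $[0,2\Gamma]$ on consistent assignments and exceeds $2\Gamma$ on the
others. Its minimum is therefore $\Gamma$ plus the optimal value of (QP).

Let $L_A$ be the matrix of $-(2\Gamma+1)(\sum_TY_T)^2$, which is negative
semidefinite of rank one. Every remaining term involves at most two nodes. Within
a tree, these terms link each node to at most one proper ancestor, so the links
form a forest. The only link leaving $T_{ij}$ is its single link to $T_{ji}$. So
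all links together form a forest. Root this forest, and let the bag of a node
consist of its own variables and those of its parent. This is a tree decomposition
of $G$ with bags of size at most $2w$. All coefficients have $O(mw+\log(\Gamma+2))$
bits.
\end{proof}

The Satisfiability Hypothesis of Stearns and Hunt \cite{SH} asserts that, for every
$\varepsilon>0$, no deterministic algorithm decides the satisfiability of CNF
formulas of length $L$ in time $O(2^{L^{1-\varepsilon}})$. It has survived the
recent refutation of the Exponential Time Hypothesis; see \cite{MIT}.

\begin{theorem}\label{hard}
Assume the Satisfiability Hypothesis, and let $0<\varepsilon<1$. Consider rational
instances of {\rm (P)} with denominator $1$, $L_A\preceq0$ of rank one, and $G$ of
treewidth at most $2\log_2n$. No deterministic algorithm solves them in time
$2^{O((\log n)^{2-\varepsilon})}$ times a polynomial in the input length.
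\end{theorem}
\begin{proof}
The standard reduction to independent set turns a CNF formula of length $L$ into a
graph with $O(L)$ vertices. Its independence number is the maximum of
$\sum_iy_i-2\sum_{ij\text{ an edge}}y_iy_j$ over $0$--$1$ vectors $y$. Passing to
signs, scaling, and adding one homogenizing variable gives an integer instance of
(QP) with $q=O(L)$ variables.

Pad it with dummy variables and apply Lemma \ref{red} with
$m=w=\max\{2,\lceil\sqrt q\,\rceil\}$. Then $2^w\le n\le2^{O(\sqrt L)}$, so the
treewidth is at most $2\log_2n$. The supposed algorithm would decide the formula
in time $2^{O(L^{1-\varepsilon/2})}$, contrary to the hypothesis.
\end{proof}

\section{Conclusion}
We have shown that (P) is polynomially solvable when each matrix is the sum of a
fixed-rank part satisfying (H2) and an arbitrary part supported on a common graph
of treedepth $O(\log n)$, with $O(\log n)$ exceptional variables allowed. This
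class contains both cases of Yang and Xia, whose bounds Theorem \ref{old} lowers
by a factor $n^2\log^2n$ for $r\ge3$. For treewidth $O(\log n)$ our bound becomes
$2^{O(\log^2n)}$, and under the Satisfiability Hypothesis the power $2$ cannot be
reduced. We have assumed that the splitting into low-rank and sparse parts is part
of the input. Finding such a splitting, removing the $\varepsilon$ from Theorem
\ref{main}, and derandomizing its first bound are left for future work.

\end{document}
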